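# The Number and Size of the Facets of a Corner Polyhedron

Claude

*Autonomous unpublished manuscript*

In [5] Gomory showed that the strongest cutting planes available at one basis of an integer program are governed by an equation

$$\sum_{i=1}^n g_it_i=g_0,\qquad t_i\ge 0\text{ integer},\tag{1}$$

in a finite abelian group $G$. The order $D$ of $G$ is the absolute determinant of the basis. We assume that $g_1,\dots,g_n$ are distinct and nonzero, that $g_0\ne0$, and that (1) is solvable.

The convex hull $P$ of the solutions is the corner polyhedron. It has dimension $n$, and its recession cone is the nonnegative orthant. Its facets, apart from the bounds $t_i\ge0$, have the form $\pi t\ge\pi_0$ with $\pi\ge0$ and $\pi_0>0$. We call these *nontrivial* and always write them in coprime integers. Theorem 1 of [5] identifies them with the basic feasible solutions of

$$\pi T\ge\pi_0\quad\text{for every solution }T\text{ of (1)}.\tag{2}$$

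We sharpen that theorem by restricting the rows needed to form a basis. This bounds the number and the size of the basic solutions, and we then show in what sense the bounds are best possible.

Call a solution $t$ *tight* if $\pi t=\pi_0$, and put $J=\{i\ge1:\pi_i>0\}$. A nontrivial facet has, for each $i$, a tight solution with $t_i\ge1$, so $\pi_0$ is its largest coefficient. Logarithms are to the base 2.

**THEOREM 1.** *Let $\pi\ge0$ and $\pi_0>0$ satisfy (2). Then $\pi t\ge\pi_0$ is a facet of $P$ if and only if there are $|J|$ tight solutions whose restrictions to $J$ are the rows of a nonsingular matrix in which all columns but at most two have entries less than $7\sqrt D$.*

*Moreover, if the variables are numbered so that $\pi_1\le\dots\le\pi_n$, every tight solution satisfies*

$$\sum_{i\in J,\ i\ge l}t_i\le 8D/l\qquad(l=1,\dots,n).\tag{3}$$

**THEOREM 2.** *The sum of $\pi_0$ over all nontrivial facets of $P$ is at most*

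$$\min\left\{(2^{12}D/n)^n,\ (21n)^nD^{n/2+1}\right\}.$$

For $n<D$, let $f(n,D)$ be the largest number of nontrivial facets, and $h(n,D)$ the largest $\pi_0$, over all equations (1) with $n$ variables and $|G|=D$. Theorem 2 bounds both. The lower bounds below are attained with $G$ cyclic.

**THEOREM 3.** *There are absolute constants $c>0$ and $n_0$ such that, for $n_0\le n<D$,*

$$c\,n\log(2D/n)\le\log h(n,D)\le12\,n\log(2D/n).$$

*If $n\to\infty$ and $\log n=o(\log D)$, then $h(n,D)=D^{(1/2+o(1))n}$.*

Write $\ell_0(x)=x$ and $\ell_{j+1}(x)=\max\{1,\log\ell_j(x)\}$ for the iterated logarithms.

**THEOREM 4.** *There are absolute constants $C$ and $n_0$ such that, for $n_0\le n<D$ and every $j\ge0$,*

$$\log f(n,D)\ge C^{-j-1}\,n\,\min\{\log(2D/n),\ n/\ell_j(n)\}.$$

*Hence, for each fixed $j$, we have $f(n,D)=(2D/n)^{\Theta(n)}$ throughout the range $n_0\le n<D$, $n/\ell_j(n)\ge\log D$.*

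Some remarks will place these results.

*First.* The irreducible solutions of [5], [6] have $\sum t_i<D$. By standard determinant and volume estimates this gives bounds of order $D^n$ for $f$ and $h$. Theorem 2 replaces $D$ by a multiple of $D/n$, and it halves the exponent when $n\to\infty$ with $\log n=o(\log D)$. By Theorem 3, the factor $1/2$ is exact for $h$. Thus the exponent of $D$ in the bound $7\sqrt D$ of Theorem 1 cannot be lowered.

*Second.* For master cyclic polyhedra, where $n=D-1$, Gomory and Johnson [7] found exponentially many facets. Köppe and Zhou [10] gave an exponential upper bound on the coefficients, with computational evidence of exponential growth. Theorem 3 proves this growth. We know of no earlier lower bound of the form $D^{\Omega(n)}$ for $f$.

*Third.* Shevchenko [12] proved that $P$ has at most $(1+\log D)^{n-1}$ vertices. Bárány, Howe and Lovász [2] asked about faces of higher dimension, and Zolotykh [14] asked whether the facet bound deduced from the vertex bound is attained. A recent estimate for edges is in [4]. These works concern fixed $n$, and Theorem 4 shows what happens when $n$ grows. Take $D=2^n$ and $j=\log^*n$, the least $j$ with $\ell_j(n)=1$. Then

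$$n^2/2^{O(\log^*n)}\le\log f(n,2^n)\le O(n^2).$$

So the facets, unlike the vertices, admit no bound $(n\log D)^{O(n)}$.

*Fourth.* We do not determine the constant in the exponent of $f$. Near $n=\log D$ the factor $2^{O(\log^*n)}$ remains. For fixed $n$ and large $D$, the count deduced from [12] is better than that of Theorem 2.

*Fifth.* Several devices are borrowed. Counting facets by volume is familiar from 0/1-polytopes [13], as is the use of a parabola written in binary [11]. Equality knapsacks appear as faces of cyclic group polyhedra in [1], [6]. Our use of strict convexity to exclude mixed sums goes back to Behrend [3], and Lemma 3 adapts modular multiplication [9, §4.3.3].

We turn to the proofs, in which $e_i$ denotes a unit vector.

*Proof of Theorem 1.* If $t$ is tight, so is $t+De_i$ for $i\notin J$. A matrix as in the statement therefore yields $n$ independent tight solutions, and the inequality is a facet.

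Conversely, suppose it is a facet. Restrict all vectors to $J$, and work modulo the subgroup generated by the $g_i$ with $i\notin J$. Any element of that subgroup can be supplied at no cost. All costs are now positive, and the tight solutions span $\mathbb R^J$. No nonempty part of a tight solution sums to zero, so all its entries are less than $D$.

Put $R=\lfloor\sqrt D\rfloor$, and call $i$ *long* if some tight solution has $t_i\ge7R$. Since $(R+1)^2>D$, any two long indices $i,j$ satisfy a nonzero relation $ag_i+bg_j=0$ with $|a|,|b|\le R$. Neither coefficient vanishes, for otherwise a tight solution could be shortened. So at least one of the following holds, with $1\le a,b\le R$:

- $ag_i=bg_j$. We call $i,j$ *linked*. Exchanging the two sides in tight solutions, once in each direction, gives $a\pi_i=b\pi_j$.
- $ag_i+bg_j=0$. We call $i,j$ *opposed*.

No three long indices are pairwise opposed. Suppose that $1,2,3$ were, with $\pi_1\ge\pi_2,\pi_3$. The three relations have the form $(a,b,0)$, $(a',0,c')$, $(0,b'',c'')$, with determinant $-(ac'b''+ba'c'')\ne0$. Express $(-6R,R,R)$ in this basis and round the coefficients to the nearest integers. Each coordinate changes by at most $R$, so we obtain a relation $z$ with

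$$-7R\le z_1\le-5R,\qquad 0\le z_2,z_3\le2R.$$

Then $\pi z\le-R\pi_1<0$. Adding $z$ to a tight solution with $t_1\ge7R$ contradicts (2).

Choose a long index, if there is one, as a *root*. The other long indices not linked to it are opposed to it, and hence are linked to one another. If there are any, choose one of them as a second root. Every long $i$ that is not a root now has a relation

$$r_i=a_ie_i-b_ie_{\rm root},\qquad \pi r_i=0,\qquad 1\le a_i,b_i\le R.$$

Subtracting $r_i$ from a tight solution with $t_i\ge a_i$ leaves it tight, and changes only $t_i$ and a root entry.

Call a tight solution *reduced* if its entries outside the roots are less than $7R$. Every tight solution becomes reduced after such subtractions. Moreover, each $r_i$ is a difference of reduced solutions. To see this, start with $t_i\ge7R$, reduce the other entries, and subtract $r_i$ until $t_i<7R$ for the first time. Then $t_i\ge6R$, so $t$ and $t-r_i$ are both reduced. Hence the reduced solutions span $\mathbb R^J$, which gives the required matrix.

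For (3) we return to $G$ and use Kneser's theorem [8]: if $S,A\subseteq G$ are nonempty and $H'$ is the stabilizer of $S+A$, then

$$|S+A|\ge|S+H'|+|A+H'|-|H'|.$$

Take $A=\{0,g_1,\dots,g_l\}$, and let $H$ be the subgroup it generates. Suppose that $S\neq\emptyset$ lies in a coset of $H$ and that $S+A$ is not the whole coset. Then $H'$ is a proper subgroup of $H$, so $A$ meets at least two of its cosets. It follows that

$$|S+A|\ge|S|+l/2.\tag{4}$$

Let $\theta$ be the larger of $\pi_l$ and the least positive $\pi_i$, $i\ge1$. Let $d(g)$ be the least cost of representing $g$. List with multiplicity the $r$ group elements counted on the left of (3), and let $x_k$ be the sum of the first $k$. Each part of a tight solution is a cheapest representation of its sum, so $d(x_{k+1})\ge d(x_k)+\theta$. Hence the sets $U_k=\{g:d(g)\le d(x_k)\}$ satisfy $U_k+A\subseteq U_{k+1}$ and $x_{k+1}\notin U_k$.

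For $k\le r-3$ consider the coset $Q=x_{k+2}+H$. If $Q$ meets $U_k$, then (4) applies to $S=Q\cap U_k$, because $S+A$ misses $x_{k+2}$. If not, then $x_{k+2}+A\subseteq U_{k+3}\setminus U_k$. In both cases $|U_{k+3}|\ge|U_k|+l/2$. Therefore $\lfloor r/3\rfloor\, l/2\le D$, and $r\le6D/l+2\le8D/l$. ∎

*Proof of Theorem 2.* For each facet choose a matrix $M$ as in Theorem 1. Since $M\pi_J=\pi_0\mathbf 1$, Cramer's rule shows that $\pi_0$ divides $\det M$. The simplex in $\mathbb R^J$ spanned by the origin and the rows of $M$ thus has volume at least $\pi_0/|J|!$.

Different facets with the same $J$ give simplices with disjoint interiors. Indeed, an interior point $x$ of the simplex for $\pi$ is a positive combination of independent tight rows. Hence $\pi x/\pi_0<\pi'x/\pi_0'$ for every other such facet $\pi'$.

There are at most $3^n$ choices of $J$ and the roots. For each choice, the simplices lie in a box of volume at most $7^nD^{n/2+1}$. So $\sum\pi_0\le3^nn!\,7^nD^{n/2+1}$, which gives the second bound.

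For the first, number the variables as in (3). Multiplying (3) by $2l-1$ and summing gives $\sum_{i\in J}i^2t_i\le16nD$. Put $\omega_i=4^{-\lfloor\log(n/i)\rfloor}$, so that $(i/n)^2\le\omega_i\le4(i/n)^2$. The simplex of the facet then lies in

$$\Big\{x\ge0:\sum_{i\in J}\omega_ix_i\le64D/n\Big\}.$$

The volume of this set, multiplied by $|J|!$, is at most $(64D/n)^n(n^n/n!)^2\le(64e^2D/n)^n$.

As a function of the original indices, $\omega$ is determined by the nested sets consisting of the first $\lfloor n/2^k\rfloor$ variables. So there are at most $2^{n+n/2+\cdots}=4^n$ choices of $\omega$, and at most $2^n$ of $J$. Finally, $512e^2<2^{12}$. ∎

The upper bounds in Theorems 3 and 4 follow at once. For the lower bounds we need a way of building faces.

A *system* is a set of equations $Et=b$ in nonnegative integer variables, where $E$ and $b\neq0$ are nonnegative and integral. Its *weight* is $\prod_l(b_l+1)$. A nonempty set of solutions is *exposed* if it consists of those solutions at which some linear inequality, valid for all solutions, holds with equality.

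A *block* is a set of variables constrained to sum to 1. It contributes a factor 2 to the weight. We also allow equations $L=\varphi$, where $L$ is an integral form with nonnegative coefficients and $\varphi$ is an integral affine form in block variables. Let $\varphi^*$ be the maximum of $\varphi$ over all choices of one variable from each block. Modulo the block equations, $\varphi^*-\varphi$ is a form with nonnegative coefficients. So $L+(\varphi^*-\varphi)=\varphi^*$ is of the permitted type, and it contributes a factor $\varphi^*+1$.

**LEMMA 1.** *Let $Y$ be an exposed set of a system with at most $n<D$ variables and weight at most $D$. Then $\operatorname{conv}Y$ is a face of the polyhedron $P'$ of a congruence modulo $D$ in the same variables. Moreover, some equation (1) over $\mathbb Z_D$ with $n$ variables has at least as many nontrivial facets as $P'$, and its largest $\pi_0$ is at least that of $P'$.*

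*Proof.* Multiply the $l$th equation by $\prod_{k<l}(b_k+1)$ and add. This gives $at=a_0$ with $a\ge0$ and $0<a_0<D$. Let $P'$ belong to the congruence $at\equiv a_0\pmod D$. Then $at\ge a_0$ is valid for $P'$. Where it is tight, $E_1t\equiv b_1\pmod{b_1+1}$, so $E_1t\ge b_1$. Where this too is tight, the same argument gives $E_2t\ge b_2$, and so on. Thus the solutions of the system, and then $Y$, span faces of $P'$.

The congruence may have zero or repeated coefficients. An exchange in a tight solution shows that a nontrivial facet has $\pi_i=0$ if $a_i\equiv0$, and $\pi_i=\pi_j$ if $a_i\equiv a_j$. Drop the zero columns and merge the repeated ones. The tight solutions still span, so distinct nontrivial facets go to distinct nontrivial facets with the same $\pi_0$.

Now add new group elements until there are $n$. The old polyhedron is a coordinate face of the new one. Each old facet is therefore the restriction of a new facet, whose $\pi_0$ is a positive multiple of the old one. ∎

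A projection of a polyhedron can have more facets than the polyhedron itself, so auxiliary variables cannot simply be ignored. The next lemma allows us to cancel them.

**LEMMA 2.** *Let $Y$ be an exposed set of a system in variables $(w,z)$, with $|w|=\sum w_i\le M$ on $Y$. There is a system with a second copy of $w$, four further variables, and weight multiplied by $2(M+1)^2$, in which the points*

$$p=(w,0,z,1,0,M-|w|,0),\qquad p'=(0,w,z,0,1,0,M-|w|),\qquad(w,z)\in Y,$$

*form an exposed set. In particular, $p-p'$ is an affine function of $w$ alone.*

*Proof.* Use the variables $(w,w',z,m,m',s,s')$. Replace $w$ by $w+w'$ in the equations and in the exposing inequality, and add

$$m+m'=1,\qquad|w|+s+Mm'=M,\qquad|w'|+s'+Mm=M.\qquad∎$$

*Proof of Theorem 3.* Let $K\ge2$ and $\nu\ge3$. Take variables $u_0,\dots,u_\nu$. Suppose that auxiliary variables select an integer $x$, $0\le x<\nu$, in such a way that $x$ and $x^2$ are affine forms in them. Impose

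$$\sum_i u_i=K+1,\qquad\sum_i iu_i=(K+1)x+1.\tag{5}$$

Then

$$\sum_i i^2u_i-(K+1)x^2-2x-1=\sum_i(i-x)(i-x-1)u_i\ge0.$$

This inequality is linear in the variables, and it exposes the solutions with $u=Ke_x+e_{x+1}$. The function $\Psi=\sum_i(-K)^iu_i$ vanishes at all of them. We shall use the fact that an affine function vanishing on a nonempty face of the full-dimensional polyhedron $P'$ is a linear combination of the facet equations containing that face.

For the first assertion, select $x$ by a block of $\nu$ variables, and apply Lemma 2 with $w=u$ and $M=K+1$. The resulting system has $3\nu+6$ variables and weight at most $C_0K^4\nu$, with $C_0$ absolute. Let $F$ be the face given by Lemma 1. The function $\Psi$, taken in the first copy of $u$, vanishes on $F$.

For any affine function vanishing on $F$, let $\zeta_i$ be its coefficient of $u_i$ minus its coefficient of $u_i'$. Comparing its values at $p$ and $p'$ shows that $K\zeta_x+\zeta_{x+1}$ does not depend on $x$. Hence $\psi_x=\zeta_{x+1}-\zeta_x$ satisfies $\psi_{x+1}=-K\psi_x$.

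For $\Psi$ we have $\psi_0\ne0$, so $\psi_0\ne0$ for some facet containing $F$. Its coefficients are integers, and therefore $|\psi_{\nu-1}|\ge K^{\nu-1}$. This facet is nontrivial, and $\pi_0\ge K^{\nu-1}/2$.

If $D\ge16C_0n$, take $\nu=\lfloor n/3\rfloor-2$ and $K=\lfloor(D/C_0n)^{1/4}\rfloor$. Otherwise first replace $n$ by $\lfloor D/16C_0\rfloor$, which changes it by a bounded factor. In both cases $\log h\ge c\,n\log(2D/n)$.

For the second assertion we select $x$ more economically and do not use Lemma 2. Put $q=\lceil\nu^{2/3}\rceil$. The moduli $q$, $q+1$, $2q+1$ are pairwise coprime, and their product exceeds $\nu^2$. Take variables $\bar x,\bar y$. For each of the three moduli $m$, take a block $z_{m,0},\dots,z_{m,m-1}$, variables $s_m,s_m'$, and the equations

$$\bar x+\sum_r rz_{m,r}+ms_m=\nu-1,\qquad\bar y+\sum_r(r^2\bmod m)z_{m,r}+ms'_m=\nu^2-1.$$

Put $x=\nu-1-\bar x$ and $y=\nu^2-1-\bar y$. Then $0\le x<\nu$, $0\le y<\nu^2$, and $y\equiv x^2$ for each modulus. So $y=x^2$. Each $x$ gives exactly one solution. As a function of $x$, each auxiliary variable is a polynomial of degree at most 2 plus a function whose period is one of the moduli.

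Add (5), moving the term $(K+1)\bar x$ to the left side. The system has $\nu+4q+11$ variables and weight $O(K^2\nu^{10})$. Let $F$ be the face given by Lemma 1.

Let $\sigma$ be the shift $x\mapsto x+1$, and put $\Theta=\prod_m(\sigma^m-1)$. This operator has degree $d=4q+2$, and the absolute values of its coefficients sum to at most 8. It is divisible by $(\sigma-1)^3$, so it annihilates the constants and every auxiliary variable.

Let $\xi_i$ be the coefficient of $u_i$ in an affine function vanishing on $F$, and put $\psi=\Theta\xi$. Applying $\Theta$ to the values of that function at the $\nu$ exposed solutions gives

$$\psi_{x+1}=-K\psi_x\qquad(0\le x<\nu-d).$$

For $\Psi$ we have $\psi_0=\prod_m((-K)^m-1)\ne0$. As before, for large $\nu$ some nontrivial facet has $\pi_0\ge K^{\nu-d}/8$.

We may take $\nu=n-O(n^{2/3})$ and $K$ of order $\sqrt D/n^5$. When $n\to\infty$ and $\log n=o(\log D)$, this gives $\log h\ge(\frac12-o(1))\,n\log D$. The second bound of Theorem 2 gives the reverse inequality. ∎

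To obtain many facets, the auxiliary variables must multiply numbers that have many digits. A binary digit is represented by a block of two variables. A *$b$-multiplier* is a system made of blocks, including the digits of numbers $x,y<2^b$ and $z<4^b$, whose solutions give exactly the triples with $z=xy$.

**LEMMA 3.** *For an absolute constant $C$ and all $b\ge2$ and $j\ge0$, there is a $b$-multiplier with at most $C^{j+1}b\,\ell_j(b)$ variables and weight at most $2^{C^{j+1}b}$.*

*Proof.* One block listing all pairs $(x,y)$, with three equations defining $x,y,z$, gives a multiplier with $O(4^b)$ variables and weight $2^{O(b)}$.

By Chebyshev's estimates there is a constant $\gamma\ge2$ such that the primes $m\le\gamma b$ have product at least $4^b$. There are $O(b/\log b)$ of them. Put $\beta=\lceil\log\gamma b\rceil$. For each such prime take a $\beta$-multiplier, with numbers $x_m,y_m,z_m$, and require

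$$x\equiv x_m,\qquad y\equiv y_m,\qquad z\equiv z_m\pmod m.$$

These conditions can be met if and only if $z=xy$.

To turn each congruence into an equation, replace the powers of 2 on its left by their residues modulo $m$. Then add to each side $m$ times a new number with $O(\log b)$ digits. This costs $O(\log b)$ variables and a factor $b^{O(1)}$ in the weight.

Suppose the $\beta$-multiplier has at most $N\beta$ variables and weight at most $2^{W\beta}$, where $N,W\ge1$. Then the $b$-multiplier has $O(Nb)$ variables and weight $2^{O(Wb)}$.

After $j+2$ such reductions the number of digits is at most $\ell_{j+2}(b)+O(1)$, uniformly in $j$. At that point use the listing construction. Since $4^{\ell_{j+2}(b)}\le4\ell_j(b)$, the lemma follows. ∎

*Proof of Theorem 4.* Let $K\ge3$, and let $\mathcal A$ be a set of $\nu$ nonnegative integer vectors, which we call labels. Suppose that a system of blocks, in variables $z$, selects a pair $(k,a)\in\{1,\dots,K\}\times\mathcal A$. We require that every pair can occur, and that $k$, $k^2$, $ka$ and $k\|a\|^2$ are affine forms in $z$.

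Add a variable $y$ and variables $u_\alpha,v_\alpha$ for $\alpha\in\mathcal A$, with

$$\sum_\alpha v_\alpha=1,\qquad\sum_\alpha(u_\alpha+v_\alpha)=k,\qquad\sum_\alpha(u_\alpha+v_\alpha)\alpha=ka,\qquad y=k^2.$$

The linear inequality

$$\sum_\alpha(u_\alpha+v_\alpha)\|\alpha\|^2-k\|a\|^2=\sum_\alpha(u_\alpha+v_\alpha)\|\alpha-a\|^2\ge0$$

exposes the solutions with $v=e_a$ and $u=(k-1)e_a$. Apply Lemma 2 with $w=(u,v,y)$ and $M=K^2+K$, and let $F$ be the convex hull of the resulting points $p,p'$.

Choose $\kappa_\alpha\in\{1,\dots,K-1\}$ independently for every label. In the first copy of $w$, put

$$\Phi_\kappa=y+\sum_\alpha\big[\kappa_\alpha(\kappa_\alpha+1)v_\alpha-(2\kappa_\alpha+1)(u_\alpha+v_\alpha)\big].$$

This function vanishes at every $p'$, and at $p$ it equals $(k-\kappa_a)(k-\kappa_a-1)\ge0$. Since $K\ge3$, it defines a proper face of $F$.

We claim that this face is a facet of $F$. Let $\varphi$ be an affine function vanishing on it. By Lemma 2,

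$$\varphi(p)=\varphi(p)-\varphi(p')=\lambda k^2+\mu_ak+\rho_a,$$

where $\lambda$ does not depend on $a$. This polynomial vanishes at $k=\kappa_a$ and at $k=\kappa_a+1$. So $\varphi=\lambda\Phi_\kappa$ on $F$, as claimed.

Different $\kappa$ give different facets of $F$, and each is cut out by a different facet of $P'$. At most $n$ of those are trivial. By Lemma 1,

$$f(n,D)\ge(K-1)^\nu-n\tag{6}$$

whenever the final system has at most $n$ variables and weight at most $D$. We select $(k,a)$ in two ways.

In the first, $\mathcal A=\{0,\dots,K-1\}\times\{0,\dots,B-1\}$ with $B\ge K$. One block lists the pairs $(k,a_1)$, another lists the pairs $(k,a_2)$, and one equation makes the two values of $k$ agree. The final system has at most $7KB$ variables and weight at most $C_1K^{11}B$, with $C_1$ absolute. Take

$$K=\big\lfloor\min\{\sqrt{n/7},\ (D/C_1n)^{1/10}\}\big\rfloor,\qquad B=\lfloor n/7K\rfloor.$$

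If this gives $K<3$, then $D/n$ is bounded, and we first replace $n$ by $\lfloor D/(3^{10}C_1)\rfloor$. For $n\ge n_0$, inequality (6) yields

$$\log f(n,D)\ge c\,n\min\{\log n,\ \log(2D/n)\}.\tag{7}$$

In the second, $\mathcal A=\{0,\dots,\nu-1\}$, where $\nu$ is the largest power of 2 not exceeding $n/8$, and $K=2^b/\nu$. Write $k-1$ and $a$ in binary, and use three $b$-multipliers to form $k\cdot k$, $k\cdot a$ and $(ka)\cdot a$. By Lemma 3, for an absolute $C_2\geq1$, the final system has at most $4\nu+C_2^{j+1}b\,\ell_j(b)$ variables and weight at most $2^{C_2^{j+1}b}$. Put

$$\tau=\min\{\log(2D/n),\ n/\ell_j(n)\},\qquad b=\lfloor\tau/(2C_2^{j+1})\rfloor.$$

Then the bounds $n$ and $D$ are both respected.

If $b\ge4\log n$, then $K\ge2^{3b/4}$, and (6) gives $\log f\ge c'nb$ for an absolute $c'>0$. If $b<4\log n$, then $\tau\le10C_2^{j+1}\log n$, and we use (7) instead. In either case $\log f(n,D)\ge C^{-j-1}n\tau$ for an absolute constant $C$. The last assertion of the theorem follows from this and Theorem 2. ∎
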